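# A pathwise construction of diffusions with involutive noise and of elliptic diffusion bridges

Claude

*Autonomous unpublished manuscript*

### Abstract

Samplers that act on the Faber–Schauder coefficients of a Brownian path need the diffusion to be a regular function of that path. For strong solutions, the classical condition for this is that the noise vector fields commute. We show that for weak solutions its place is taken by the much weaker condition of Frobenius.

Let the coefficients be smooth and bounded, with bounded derivatives. Suppose that the Lie brackets of the noise vector fields are linear combinations of these fields, with coefficients of the same class. This holds in every uniformly elliptic model. Then there is a weak solution which is a smooth, non-anticipating function of the Brownian path in the $\alpha$-Hölder norm, $1/3<\alpha<1/2$. It is the limit of an explicit scheme that uses no Lévy areas and has mean-square order one.

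Conversely, suppose that the diffusion spends positive expected time where a bracket leaves the span of the fields. Then no weak solution in a Brownian filtration is a non-anticipating function that is Lipschitz on Hölder balls of exponent below $1/2$. Nor can its values on dyadic grids be recovered from the Brownian values there with mean-square order better than $1/2$.

In the uniformly elliptic case we also represent every diffusion bridge, with state-dependent diffusivity and non-conservative drift, by a locally Lipschitz non-anticipating map and a continuously differentiable density with respect to Wiener measure.

***Keywords:*** *diffusion bridge, Faber–Schauder basis, weak solution, Lévy area, involutive distribution, Milstein scheme, Zig-Zag sampler*

## 1 Introduction

Many continuous-time models take the form of a stochastic differential equation
$$
\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dB_t,\qquad X_0=u,\quad t\in[0,T]. \tag{1}
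$$
Here $X$ has values in $\mathbb R^d$, $B$ is an $m$-dimensional Brownian motion, and the columns $V_1,\dots,V_m$ of $\sigma$ are the *noise vector fields*. We ask when $X$ can be generated by applying a regular, non-anticipating function to a Brownian path.

The question comes from the simulation of diffusion bridges, the basic step of data augmentation for discretely observed diffusions (Roberts and Stramer, 2001). Bierkens et al. (2021) expand a Brownian path in the Faber–Schauder basis and run the Zig-Zag sampler on the coefficients. For this, the diffusion and its density must be functions that can be evaluated and differentiated at a truncated expansion. They obtain such functions under two restrictions. The diffusivity must be removable by a Lamperti transform, which for invertible $\sigma$ means that the $V_i$ commute (Aït-Sahalia, 2008). The drift must be conservative, so that the stochastic integral drops out of Girsanov's formula. They leave the removal of the second restriction as an open problem.

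Behind both restrictions lies the Lévy area. For commuting fields, the strong solution of (1) is a continuous function of $B$ (Doss, 1977; Sussmann, 1978). In general it is not (Lyons, 1991), and rough path theory restores continuity by taking the area as an additional input (Lyons, 1998). Likewise, $n$ equally spaced values of $B$ in general determine the strong solution only up to an error $n^{-1/2}$ (Clark and Cameron, 1980).

Several methods exploit the fact that only the law of $X$ matters. The closest to ours is that of Cruzeiro, Malliavin and Thalmaier (2004), who rotate the noise of an elliptic equation so that the area cancels from the Milstein scheme; see also Curry (2023). Their scheme is order-one close to a solution whose driving Brownian motion depends on the step size. The couplings of Davie (2014) and Flint and Lyons (2015) are also built anew for each step size. Giles and Szpruch (2014) cancel the area in a multilevel estimator, while the paths still converge with order $1/2$. For bridges, guided proposals (Schauer et al., 2017) cover general elliptic models but pass through the discontinuous solution map. Blanchet et al. (2026) sample elliptic diffusions and bridges exactly at finitely many times, by rejection. None of these methods gives a single continuous function of the Brownian path that has the law of the diffusion.

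### 1.1 Approach

The construction combines a known rotation with a new order of computation.

#### 1.1.1 Rotating the noise

Let $W$ be a Brownian motion and $O$ an adapted process of orthogonal matrices. Then $B=\int O\,\mathrm dW$ is a Brownian motion, so the choice of $O$ does not affect the law of $X$. If the brackets $[V_i,V_j]$ lie in the span of the $V_k$, then $O$ can respond to $W$ in such a way that two half steps of a Milstein scheme without area agree with one full step to second order. In the elliptic case this is the idea of Cruzeiro et al. (2004). When $O$ is updated from each grid point to the next, however, the area reappears in the equation for $O$.

#### 1.1.2 Rotating along the Faber–Schauder tree

Bierkens et al. (2021) organise their sampler around the tree formed by the supports of the basis functions. We compute $O$ along this tree. The rotation at the midpoint of a support is obtained from the rotation at its left endpoint in *one* update, however fine the grid.

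Refining the grid then leaves the rule for all existing rotations unchanged, so no area accumulates in them. The cancellation still holds between the two halves of every support, and this is enough for convergence. The limiting rotation may jump at dyadic times, which has no effect on the law of $X$.

### 1.2 Contributions of the paper

For smooth, bounded coefficients with bounded derivatives we prove the following.

(a) If the noise is involutive (Assumption 3.1), then (1) has a weak solution that is a smooth non-anticipating function on the $\alpha$-Hölder space, $1/3<\alpha<1/2$. An explicit scheme with $2^N$ steps approximates this one solution at the grid points with error $O(2^{-N})$ in $L^2$ (Theorem 3.2).

(b) If involutivity fails on a set where the diffusion spends positive expected time, then no weak solution in a Brownian filtration has either property, and its mean-square order is at most $1/2$ (Theorem 4.1).

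(c) If $\sigma$ has constant rank, with nonzero singular values bounded below, then (a) and (b) combine into an equivalence (Corollary 4.3). This is a counterpart for weak solutions of the theorems of Doss–Sussmann and Clark–Cameron.

(d) Every bridge of a uniformly elliptic equation is the image, under a locally Lipschitz non-anticipating map, of Wiener measure weighted by the exponential of a Riemann integral. This integral is continuously differentiable in the Brownian path (Theorem 5.2). Thus the kind of representation used by Bierkens et al. (2021) exists without a Lamperti transform or a conservative drift.

The proofs borrow the inductive method of Davie (2008) and the joint control of mean and mean-square errors of Milstein (1995). Dyadic substitutes for the area appear in Lyons and Victoir (2007), and the Schauder expansion of the area is studied in Gubinelli et al. (2016).

### 1.3 Outline

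Section 2 fixes the notation. Section 3 gives the algorithm and its convergence, and Section 4 the converse, with one computation deferred to Appendix A. Section 5 treats bridges. Sections 6 and 7 contain examples and extensions, and Section 8 lists open questions.

## 2 Preliminaries

We write $C_b^\infty$ for the smooth functions that are bounded together with each of their derivatives. Matrices carry the operator norm, $e_i$ is the $i$th unit vector, and $[V_i,V_j]=DV_j\,V_i-DV_i\,V_j$. Constants $C$ may change from line to line. The next assumption is in force everywhere except in Subsection 7.2.

**Assumption 2.1.** The coefficients $b$ and $\sigma$ belong to $C_b^\infty$.

### 2.1 Notation for the Faber–Schauder basis

Put $h_n=2^{-n}T$ and $\mathbb D_n=\{jh_n:0\le j\le 2^n\}$. The *dyadic intervals of level $n$* are the intervals $I=[jh_n,(j+1)h_n]\subset[0,T]$. The left and right halves of $I$ are $I_0$ and $I_1$, and $W_I$ is the increment of a path $W$ over $I$. The *parent* of a time $t=jh_n$ with $j$ odd is $t^-=(j-1)h_n$. In particular, the parent of the midpoint of $I$ is the left endpoint of $I$.

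Let $\phi_I$ be the primitive of $|I|^{-1/2}(\mathbf 1_{I_0}-\mathbf 1_{I_1})$ vanishing at zero, and set
$$
\xi_I=|I|^{-1/2}(W_{I_0}-W_{I_1}),\qquad \eta_I=|I|^{-1/2}W_I .
$$
A continuous path starting at zero has the expansion $W_t=(t/T)W_T+\sum_I\xi_I\phi_I(t)$. Under Wiener measure $\mathbb Q$ the $\xi_I$ are independent standard normal vectors, independent of $W_T$. Keeping the levels below $N$ gives the linear interpolation $W^N$ of $W$ on $\mathbb D_N$.

For $0<\alpha<1/2$, let $C^\alpha$ be the space of $\alpha$-Hölder paths. Let $C_0^\alpha$ be the subspace of paths starting at zero, normed by the Hölder seminorm $\|\cdot\|_\alpha$. The functions $\phi_I$ of one level have non-overlapping supports, so
$$
\Big\|\sum_{I\text{ of level }n}\theta_I\phi_I\Big\|_\alpha\le Ch_n^{1/2-\alpha}\max_I|\theta_I|.
$$
Let $F$ have values in a Euclidean space and be $L$-Lipschitz near $W\in C_0^\alpha$. If $F$ is differentiable at $W$ in the coefficients of level $n$, then choosing signs in the last display gives
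$$
\sum_{I\text{ of level }n}|\partial_{\xi_I}F(W)|\le CL\,h_n^{1/2-\alpha}. \tag{2}
$$

### 2.2 Weak solutions on Wiener space

Let $W$ be a Brownian motion of any finite dimension $m'\ge m$, with augmented filtration $(\mathcal F_t)$.

**Definition 2.2.** A *weak solution on $W$* is a solution $X$ of (1) in which $B$ is an $(\mathcal F_t)$-Brownian motion.

By martingale representation, $B=\int O\,\mathrm dW$ for a progressively measurable $O$ with $O_tO_t^\top=\mathrm{Id}$. All weak solutions have the same law.

**Definition 2.3.** A map $\Lambda$ between path spaces is *non-anticipating* if $\Lambda(W)_t$ depends only on the restriction of $W$ to $[0,t]$. A weak solution is *pathwise* if $X=\Lambda(W)$ almost surely for some $\alpha\in(0,1/2)$ and some non-anticipating map $\Lambda\colon C_0^\alpha\to C([0,T];\mathbb R^d)$ that is Lipschitz on bounded sets. The *truncation error* of a weak solution is
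$$
\operatorname{err}_N(X)=\max_{t\in\mathbb D_N}\big\|X_t-\mathbb E[X_t\mid W^N]\big\|_{L^2}.
$$

No approximation of $X$ on $\mathbb D_N$ that is computed from $W^N$ has a smaller error than this.

## 3 A Milstein scheme on the Faber–Schauder tree

### 3.1 The algorithm

In this section $m'=m$, and we make the following assumption.

**Assumption 3.1** (Involutive noise)**.** There are functions $c_{ij}^k\in C_b^\infty$ with $[V_i,V_j]=\sum_k c_{ij}^kV_k$ for all $i,j$.

We may take $c_{ij}^k=-c_{ji}^k$. For $\zeta,\zeta'\in\mathbb R^m$ define an $m\times m$ matrix and a vector by
$$
\Omega(x,\zeta)_{kj}=\tfrac12\sum_i\zeta_i\big(c_{ij}^k-c_{jk}^i+c_{ki}^j\big)(x),
$$
$$
S(x;\zeta,\zeta')=\sum_{i,j}\zeta_i\zeta_j'\,(DV_j\,V_i)(x)-\sigma(x)\Omega(x,\zeta)\zeta' .
$$
The first expression is Koszul's formula. Antisymmetry of $c$ shows that $\Omega(x,\zeta)$ is skew-symmetric and that
$$
\Omega(x,e_i)e_j-\Omega(x,e_j)e_i=\sum_kc_{ij}^k(x)e_k .
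$$
By Assumption 3.1, the bilinear map $S(x;\cdot,\cdot)$ is therefore **symmetric**.

The state of the scheme is a pair $z=(x,O)$ in the open convex set $\mathcal Z=\mathbb R^d\times\{O\in\mathbb R^{m\times m}:|O|<2\}$, with $|z|=|x|+|O|$. Put $\beta=b-\frac12\sum_iS(\cdot\,;e_i,e_i)$ and
$$
g(z;w,h)=\sigma(x)Ow+\tfrac12S(x;Ow,Ow)+h\beta(x),\qquad 
\rho(z;w)=\exp\big(-\Omega(x,Ow)\big)\,O .
$$
The update $\rho$ multiplies $O$ by an orthogonal matrix, so it preserves both $|O|$ and orthogonality.

> **Algorithm 1.** *Input:* the values of $W$ on $\mathbb D_N$.
>
> Set $Z_0^N=(X_0^N,O_0^N)=(u,\mathrm{Id})$ and $h=h_N$. For $t=h,2h,\dots,T$, compute $Z_t^N=(X_t^N,O_t^N)$ from
> $$
> X_t^N=X_{t-h}^N+g\big(Z_{t-h}^N;\,W_t-W_{t-h},\,h\big),\qquad 
> O_t^N=\rho\big(Z_{t^-}^N;\,W_t-W_{t^-}\big).
> $$

The position is updated from the previous grid point, and the rotation from the parent. Each of the $2^N$ steps needs a bounded number of evaluations of $b,\sigma,D\sigma,c$ and one matrix exponential.

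**Theorem 3.2.** *Suppose Assumptions 2.1 and 3.1 hold, and let $1/3<\alpha<1/2$.*

*(a) For every $W\in C_0^\alpha$ there is a path $\Lambda(W)\in C^\alpha$ with $\max_{t\in\mathbb D_N}|X_t^N-\Lambda(W)_t|\to0$. The map $\Lambda\colon C_0^\alpha\to C^\alpha$ is non-anticipating and infinitely Fréchet differentiable, and each derivative is bounded on bounded sets.*

*(b) If $W$ is a Brownian motion, then $X=\Lambda(W)$ is a weak solution of (1) on $W$.*

*(c) For this solution, $\max_{t\in\mathbb D_N}\|X_t-X_t^N\|_{L^2}\le C2^{-N}$.*

The three parts are proved in the next three subsections. They rest on a comparison of two half steps with one full step. Define
$$
\Delta(z;w,w',h)=g(z;w,\tfrac h2)+g\big(x+g(z;w,\tfrac h2),\,\rho(z;w);\,w',\tfrac h2\big)-g(z;w+w',h).
$$
Call a smooth function of these variables *moderate* if it and each of its derivatives are bounded by a polynomial in $|w|+|w'|$, uniformly in $z\in\mathcal Z$ and $h\in[0,T]$.

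**Lemma 3.3.** *The function $\Delta$ is a finite sum of moderate functions, each multiplied by a cubic monomial in $(w,w')$, by $h$ times a component of $(w,w')$, or by $h^2$. If $w,w'$ are independent $\mathcal N(0,\frac h2\mathrm{Id})$ vectors, then, uniformly in $z$,*
$$
\|\Delta\|_{L^2}\le Ch^{3/2},\qquad |\mathbb E\Delta|\le Ch^2 .
$$

*Proof.* By Duhamel's formula, every derivative of the matrix exponential is bounded on skew-symmetric matrices. Hence $\Delta$ is moderate.

Give $w,w'$ weight one and $h$ weight two, and write $\zeta=Ow$ and $\zeta'=Ow'$. Up to weight two, the Taylor expansion of the two half steps is
$$
\sigma(\zeta+\zeta')+h\beta+\tfrac12S(\zeta,\zeta)+\tfrac12S(\zeta',\zeta')
+\Big(\sum_{i,j}\zeta_i\zeta_j'\,DV_j\,V_i-\sigma\,\Omega(\zeta)\zeta'\Big),
$$
with all coefficients evaluated at $x$. The last bracket is $S(\zeta,\zeta')$. By symmetry of $S$, the whole expression equals $g(z;w+w',h)$. So $\Delta$ has no terms of weight at most two, and Taylor's formula with integral remainder gives the first claim and the $L^2$ bound. The terms of weight three are odd in $(w,w')$ and have mean zero. Expanding to one further weight gives the bound on the mean. ∎

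### 3.2 Pathwise convergence

Let $I$ be a dyadic interval of level at most $N$. Every grid point in the interior of $I$ has its parent in $I$. The displacement of $X^N$ over $I$ is therefore a function $G_I^N(z,W)$ of the state $z$ at the left endpoint and of the increments of $W$ inside $I$.

For a function $F(z,W)$ with values in $\mathbb R^d$, write
$$
J_I[F](z,W)=\big(x+F(z,W),\ \rho(z;W_I),\ W\big).
$$
Put $J_I^N=J_I[G_I^N]$ and $g_I(z,W)=g(z;W_I,|I|)$. Algorithm 1 says that
$$
G_I^N=g_I\quad\text{on level }N,\qquad G_I^N=G_{I_0}^N+G_{I_1}^N\circ J_{I_0}^N\quad\text{on lower levels}. \tag{3}
$$
For $t\in\mathbb D_N$, the binary expansion of $t/T$ splits $[0,t]$ into consecutive dyadic intervals $I^1,\dots,I^q$ of strictly increasing levels. Following the chain of parents gives
$$
(Z_t^N,W)=J_{I^q}^N\circ\dots\circ J_{I^1}^N(Z_0^N,W). \tag{4}
$$

For Section 5 we need a slightly stronger form of Theorem 3.2(a).

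**Proposition 3.4.** *Let $1/3<\alpha<1/2$ and $R>0$. Run Algorithm 1 from any $z\in\mathcal Z$, with any $\beta\in C_b^\infty$. On $\mathcal D=\mathcal Z\times\{\|W\|_\alpha<R\}$, the positions converge uniformly to a non-anticipating smooth map $\Lambda\colon\mathcal D\to C^\alpha$. The map $\Lambda-x$ and each of its derivatives are bounded. Each bound depends only on the order of the derivative, on $\alpha,R,T,d,m$, and on bounds for finitely many derivatives of $\sigma,c,\beta$.*

*Proof.* Let $\|F\|_{C^r}$ be the largest supremum over $\mathcal D$ of the norms of $F,DF,\dots,D^rF$. If $J,J'$ map $\mathcal D$ into itself and lie within a fixed $C^r$ distance of the identity, then
$$
\begin{aligned}
\|F\circ J\|_{C^r}&\le\big(1+C\|J-\mathrm{id}\|_{C^r}\big)\|F\|_{C^r},\\
\|F\circ J-F\circ J'\|_{C^r}&\le C\|F\|_{C^{r+1}}\|J-J'\|_{C^r}.
\end{aligned}\tag{5}
$$
For the first inequality, note that every term in the chain rule for $D^k(F\circ J)$, other than $(D^kF)\circ J$, contains a derivative of $J-\mathrm{id}$. For the second, integrate along the segment from $J'$ to $J$, which stays in the convex set $\mathcal D$.

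The linear map $W\mapsto W_I$ has norm at most $|I|^\alpha$. Put $\Delta_I=\Delta(z;W_{I_0},W_{I_1},|I|)$. By Lemma 3.3, for every $r$,
$$
\|g_I\|_{C^r}\le C|I|^\alpha,\qquad 
\|J_I[F]-\mathrm{id}\|_{C^r}\le\|F\|_{C^r}+C|I|^\alpha,\qquad 
\|\Delta_I\|_{C^r}\le C|I|^{3\alpha}.
$$

*Step 1: a bound uniform in $N$.* Let $E_I=G_I^N-g_I$. By (3),
$$
E_I=E_{I_0}+E_{I_1}\circ J_{I_0}^N+\big(g_{I_1}\circ J_{I_0}^N-g_{I_1}\circ J_{I_0}[g_{I_0}]\big)+\Delta_I .
$$
Let $\delta_n$ be the maximum of $\|E_I\|_{C^r}$ over level $n$, so that $\delta_N=0$. Whenever $\delta_{n+1}\le h_n^\alpha$, the inequalities (5) give
$$
\delta_n\le(2+C_1h_n^\alpha)\,\delta_{n+1}+C_1h_n^{3\alpha},
$$
with $C_1$ independent of $n$ and $N$.

Since $3\alpha>1$, we can fix $\theta\in(2^{1-3\alpha},1)$. Put $C_2=C_1/(1-\theta)$. Choose $n_*$ such that $(2+C_1h_n^\alpha)2^{-3\alpha}\le\theta$ and $C_2h_n^{2\alpha}\le1$ for all $n\ge n_*$. Downward induction gives $\delta_n\le C_2h_n^{3\alpha}$ for $n_*\le n\le N$. The remaining levels need at most $n_*$ applications of (3). So on all levels, uniformly in $N$,
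$$
\|G_I^N-g_I\|_{C^r}\le C|I|^{3\alpha},\qquad 
\|G_I^N\|_{C^r}+\|J_I^N-\mathrm{id}\|_{C^r}\le C|I|^\alpha. \tag{6}
$$

*Step 2: convergence.* Let $D_I=G_I^{N+1}-G_I^N$. On level $N$ this equals $\Delta_I$. On lower levels,
$$
D_I=D_{I_0}+D_{I_1}\circ J_{I_0}^{N+1}+\big(G_{I_1}^N\circ J_{I_0}^{N+1}-G_{I_1}^N\circ J_{I_0}^N\big). \tag{7}
$$
By (5), and by (6) with $r+1$ in place of $r$, the maximal $C^r$ norm of $D_I$ grows by a factor of at most $2+Ch_n^\alpha$ from level $n+1$ to level $n$. Since $\sum_nh_n^\alpha<\infty$,
$$
\|D_I\|_{C^r}\le C|I|\,h_N^{3\alpha-1}.
$$
This is summable in $N$. Hence $G_I^N$ converges in every $C^r$ norm to a limit $G_I$, which also satisfies (6).

*Step 3: the path.* The intervals in (4) have distinct levels, so $\prod_j(1+C|I^j|^\alpha)$ is bounded independently of $t$ and $N$. Replacing the maps in (4) by their limits one at a time shows that $Z_t^N$ converges to some $Z_t=(X_t,O_t)$, with error $O(h_N^{3\alpha-1})$ uniformly in $t\in\mathbb D_N$.

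For a dyadic interval $I=[s,t]$ we have $X_t-X_s=G_I(Z_s,W)$. Repeated use of the first inequality in (5) gives
$$
\|X_t-X_s\|_{C^r}\le C|t-s|^\alpha .
$$
An interval with dyadic endpoints is a union of dyadic intervals, with at most two on each level. The bound therefore holds for all dyadic $s,t$, and by continuous extension for all $s,t$. As $r$ is arbitrary, Taylor's formula applied to the quotients $(X_t-X_s)/|t-s|^\alpha$ shows that $\Lambda=X$ is smooth into $C^\alpha$, with the stated bounds.

Finally, $X_t$ depends only on $W|_{[0,t]}$ for dyadic $t$, and by left continuity for all $t$. ∎

### 3.3 The law of the limit

*Proof of Theorem 3.2(b).* For $t<T$, let $t_n$ be the largest point of $\mathbb D_n$ not exceeding $t$. Either $t_{n+1}=t_n$, or $t_n$ is the parent of $t_{n+1}$. Hence $|O_{t_{n+1}}-O_{t_n}|\le C\|W\|_\alpha h_n^\alpha$. The limit $O_t=\lim_nO_{t_n}$ thus exists, is orthogonal and is progressively measurable. By Lévy's characterisation, $B=\int O\,\mathrm dW$ is an $(\mathcal F_t)$-Brownian motion.

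Fix a dyadic $t$, and sum (6) over the intervals $I=[s,s+h_n]\subset[0,t]$ of a sufficiently high level $n$. This gives
$$
X_t-u=\sum_I\sigma(X_s)O_sW_I+\sum_Ib(X_s)h_n
+\tfrac12\sum_I\Big(S(X_s;O_sW_I,O_sW_I)-h_n\sum_iS(X_s;e_i,e_i)\Big)+r_n,
$$
where $r_n=O(h_n^{3\alpha-1})$ almost surely. Because $O_s$ is orthogonal and $\mathcal F_s$-measurable, the third sum consists of martingale differences. Its $L^2$ norm is $O(h_n^{1/2})$. By bounded convergence and the Itô isometry, the first two sums converge in $L^2$ to $\int_0^t\sigma(X)\,\mathrm dB$ and $\int_0^tb(X)\,\mathrm ds$. So (1) holds at dyadic times, and by continuity at all times. ∎

### 3.4 Mean-square order one

*Proof of Theorem 3.2(c).* For a random vector $Y$ put
$$
[Y]_h=\max\big\{h^{-1/2}\|Y\|_{L^2},\ h^{-1}|\mathbb EY|\big\}.
$$
Let $I$ have length $h$. Write $[\,\cdot\,]'_{h/2}$ for the same expression with expectations conditional on the past up to the midpoint of $I$. If $Y$ is measurable at the midpoint, then
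$$
[Y+Y']_h\le(1+\sqrt h)\,\lambda,\qquad\text{where }\ \lambda=\max\big\{[Y]_{h/2},\ \big\|[Y']'_{h/2}\big\|_{L^2}\big\}. \tag{8}
$$
Indeed, $\mathbb E|Y|^2+\mathbb E|Y'|^2\le\lambda^2h$ and $|\mathbb E(Y+Y')|\le\lambda h$. Conditioning and the Cauchy–Schwarz inequality give $2|\mathbb E[Y\cdot Y']|\le\lambda^2h^{3/2}$.

*Step 1: stability.* Let $\ell_n$ be the smallest constant such that
$$
[G_I^N(z)-G_I^N(\bar z)]_{h_n}\le\ell_n|z-\bar z|
$$
for all deterministic $z,\bar z\in\mathcal Z$ and all $I$ of level $n$. The formula for $g$ gives $\ell_N\le C_0$, with $C_0$ independent of $N$.

The map $z\mapsto\rho(z;w)-O$ has Lipschitz constant at most $C|w|$. For $I$ of level $n$ we therefore have
$$
\|J_I^N(z)-J_I^N(\bar z)\|_{L^2}\le\big(1+(C+\ell_n)\sqrt{h_n}\big)|z-\bar z|. \tag{9}
$$
Apply (8) to the differences of the two terms in (3). The increments in $I_1$ are independent of the past, so
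$$
\ell_n\le(1+\sqrt{h_n})\big(1+(C+\ell_{n+1})\sqrt{h_n}\big)\,\ell_{n+1}.
$$
Choose $n_0$ with $\prod_{n\ge n_0}(1+\sqrt{h_n})(1+(C+2C_0)\sqrt{h_n})\le2$. Induction gives $\ell_n\le2C_0$ for $n_0\le n\le N$. At most $n_0$ further steps give $\ell_n\le C$ on all levels, uniformly in $N$.

*Step 2: one refinement.* Let $\mu_n=\sup[D_I(z)]_{h_n}$, over $z\in\mathcal Z$ and $I$ of level $n$. By Lemma 3.3, $\mu_N\le Ch_N$.

In (7), take $Y=D_{I_0}(z)$ and let $Y'$ be the sum of the other terms. The states $J_{I_0}^{N+1}(z)$ and $J_{I_0}^N(z)$ have the same rotation, and their positions differ by $Y$. Thus $[Y']'_{h_{n+1}}\le\mu_{n+1}+\ell_{n+1}|Y|$. Since $\|Y\|_{L^2}\le\mu_{n+1}\sqrt{h_{n+1}}$, inequality (8) gives
$$
\mu_n\le(1+C\sqrt{h_n})\,\mu_{n+1}.
$$
Hence $\mu_n\le Ch_N$ on all levels.

*Step 3: the path.* For $t\in\mathbb D_N$, the schemes with indices $N$ and $N+1$ use the same intervals in (4). Let $\varepsilon_j$ be the $L^2$ distance between their states after $I^j$. By independence of increments, (9) and Step 2,
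$$
\varepsilon_j\le\big(1+C|I^j|^{1/2}\big)\varepsilon_{j-1}+Ch_N|I^j|^{1/2},\qquad\varepsilon_0=0 .
$$
The levels are distinct, so $\|X_t^{N+1}-X_t^N\|_{L^2}\le Ch_N$. Summing over all further refinements proves the claim. ∎

## 4 Necessity of involutive noise

Let $\Pi(x)$ be the orthogonal projection onto the orthogonal complement of the range of $\sigma(x)$. Define
$$
\kappa(x)=\sum_{i,j}\big|\Pi(x)[V_i,V_j](x)\big|^2,\qquad 
\mathcal K=\mathbb E\int_0^T\kappa(X_t)\,\mathrm dt .
$$
The number $\mathcal K$ is the same for all weak solutions started at $u$.

**Theorem 4.1.** *Suppose Assumption 2.1 holds, and let $X$ be any weak solution on a Brownian motion of any finite dimension.*

*(a) The truncation error satisfies*
$$
\liminf_{N\to\infty}h_N^{-1/2}\operatorname{err}_N(X)\ \ge\ \frac{\sqrt{\mathcal K}}{4(1+T\|Db\|_\infty)} .
$$

*(b) If $X$ is pathwise, then $\mathcal K=0$.*

The rotation $O$ is now arbitrary and need not have any regularity. We detect the area by testing against products of an increment and a Faber–Schauder coefficient. For $1\le p,q\le m'$ put
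$$
Q_t^{pq}=\sum_{i,j}(O_t)_{iq}(O_t)_{jp}\,\Pi(X_t)[V_i,V_j](X_t).
$$
Since $O_tO_t^\top=\mathrm{Id}$, we have $\sum_{p,q}|Q_t^{pq}|^2=\kappa(X_t)$.

For a bounded progressively measurable process $A$ and a dyadic interval $I=[s,s+h]$, let $\bar A_I$ be the average of $A$ over $[s-h,s]$, with $\bar A_I=0$ if $s=0$. It is $\mathcal F_s$-measurable. By Lebesgue's differentiation theorem, the step process with values $\bar A_I$ on level $N$ converges to $A$ almost everywhere as $N\to\infty$. Define
$$
Y_N=\sum_{I\text{ of level }N}\ \sum_{p,q}\bar Q_I^{pq}\,\eta_I^p\,\xi_I^q .
$$

**Lemma 4.2.** *Let $\chi$ be progressively measurable with values in $[0,1]$, and put $M^\chi=\int\chi\,\sigma(X)\,\mathrm dB$. Then*
$$
\lim_{N\to\infty}\mathbb E\big[M_T^\chi\cdot Y_N\big]=\tfrac14\,\mathbb E\int_0^T\chi_t\,\kappa(X_t)\,\mathrm dt .
$$

The proof is in Appendix A.

*Proof of Theorem 4.1.* Write $M_t=X_t-u-\int_0^tb(X_s)\,\mathrm ds$. This is $M^\chi$ for $\chi=1$.

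(a) We may assume $\mathcal K>0$. For $I=[s,s+h_N]$, the coefficient $\xi_I$ is independent of $\mathcal F_s$ and $W^N$ jointly. Hence $\mathbb E[Y_N\mid W^N]=0$. The summands of $Y_N$ are orthogonal, so $h_N\mathbb E|Y_N|^2\to\mathcal K$. Lemma 4.2 and the Cauchy–Schwarz inequality give
$$
\liminf_{N\to\infty}h_N^{-1/2}\big\|M_T-\mathbb E[M_T\mid W^N]\big\|_{L^2}\ge\tfrac14\sqrt{\mathcal K}.
$$
By Itô's formula, $\int_I(b(X_t)-b(X_s))\,\mathrm dt$ has conditional mean $O(h_N^2)$ and $L^2$ norm $O(h_N^{3/2})$. So $\int_0^Tb(X_t)\,\mathrm dt$ differs from its left Riemann sum by $O(h_N)$ in $L^2$. Replace each grid value of $X$ by its conditional expectation given $W^N$. This approximates $M_T$ by a function of $W^N$, with error at most $(1+T\|Db\|_\infty)\operatorname{err}_N(X)+O(h_N)$. Part (a) follows.

(b) Let $X=\Lambda(W)$ as in Definition 2.3. Then $M$ is also given by a non-anticipating map that is Lipschitz on bounded subsets of $C_0^\alpha$. We first localise it without losing the martingale property.

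Choose $\alpha<\gamma_1<\gamma<1/2$ and $\nu>2$ with $\gamma_1-1/\nu\ge\alpha$, and set
$$
A_t(W)=\int_0^t\!\!\int_0^s\frac{|W_s-W_r|^\nu}{(s-r)^{1+\gamma_1\nu}}\,\mathrm dr\,\mathrm ds .
$$
Then $A_t^{1/\nu}$ is a seminorm bounded by $C\|W\|_\gamma$. By the inequality of Garsia, Rodemich and Rumsey (1970), the $\alpha$-Hölder seminorm of $W$ on $[0,t]$ is at most $CA_t^{1/\nu}$. Let $f$ be smooth with values in $[0,1]$, equal to one on $[0,L]$ and to zero on $[2L,\infty)$. For $\chi_t=f(A_t)$, integration by parts gives
$$
M_T^\chi=F(W):=f(A_T)M_T-\int_0^TM_t\,f'(A_t)\,\dot A_t\,\mathrm dt .
$$

We claim that $F$ is globally Lipschitz on $C_0^\gamma$. Let $\|W-W'\|_\gamma\le1$. Let $\tau$ be the last time in $[0,T]$ at which $\min\{A_t(W),A_t(W')\}\le2L$. For both paths, $T$ may be replaced by $\tau$ in the formula for $F$, and $A_\tau$ is bounded by a constant depending on $L$. The two paths stopped at $\tau$ therefore lie in a fixed ball of $C_0^\alpha$. Since $M$ is non-anticipating, both versions of $M$ are bounded on $[0,\tau]$ and differ there by at most $C\|W-W'\|_\gamma$. Hölder's inequality gives
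$$
\int_0^\tau|\dot A_t(W)-\dot A_t(W')|\,\mathrm dt\le C\|W-W'\|_\gamma .
$$
This proves the claim.

By the theorems of Rademacher and Fubini, $F$ is almost surely differentiable in the finitely many coefficients of level $N$. Neither $\bar Q_I^{pq}$ nor $\eta_I$ depends on $\xi_I$. Gaussian integration by parts in each $\xi_I^q$, followed by (2), gives
$$
\big|\mathbb E[F\cdot Y_N]\big|
=\Big|\sum_{I,p,q}\mathbb E\big[\partial_{\xi_I^q}F\cdot\bar Q_I^{pq}\,\eta_I^p\big]\Big|
\le Ch_N^{1/2-\gamma}\,\mathbb E\max_I|\eta_I|
\le Ch_N^{1/2-\gamma}\sqrt{N+1}.
$$
This tends to zero. By Lemma 4.2, $\mathbb E\int_0^Tf(A_t)\kappa(X_t)\,\mathrm dt=0$. Letting $L\to\infty$ gives $\mathcal K=0$. ∎

**Corollary 4.3.** *Suppose Assumption 2.1 holds, $\sigma$ has constant rank, and its nonzero singular values are bounded away from zero. The following are equivalent.*

*(i) For all $i,j$ and $x$, the vector $[V_i,V_j](x)$ lies in the range of $\sigma(x)$.*

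*(ii) For every $u$, equation (1) has a pathwise weak solution.*

*(iii) For every $u$, some weak solution satisfies $\operatorname{err}_N(X)=O(2^{-N})$.*

*(iv) For every $u$, some weak solution satisfies $\liminf_N2^{N/2}\operatorname{err}_N(X)=0$.*

*Proof.* Under these hypotheses the pseudoinverse $\sigma^+$ belongs to $C_b^\infty$. Given (i), Assumption 3.1 holds with $c_{ij}=\sigma^+[V_i,V_j]$, and Theorem 3.2 gives (ii) and (iii). Clearly (iii) implies (iv). By Theorem 4.1, each of (ii) and (iv) gives $\mathcal K=0$ for every $u$. Since $\Pi=\mathrm{Id}-\sigma\sigma^+$ is continuous, so is $\kappa$. Hence $\kappa(u)=0$ for every $u$, which is (i). ∎

## 5 Diffusion bridges

Write $a=\sigma\sigma^\top$. Let $p_T$ be the transition density of (1) over time $T$, and let $\mathbb P^{u,v}$ be the law of $X$ conditioned on $X_T=v$.

**Assumption 5.1.** The matrix $a(x)$ is positive definite, uniformly in $x$.

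Assumption 3.1 then holds with $c_{ij}=\sigma^\top a^{-1}[V_i,V_j]$. Put $H_t=a(v)^{-1}/(T-t)$, and let $\mathbb P^\circ$ be the law of the guided process
$$
\mathrm dX_t=\big(b(X_t)+a(X_t)H_t(v-X_t)\big)\,\mathrm dt+\sigma(X_t)\,\mathrm dB_t,\qquad X_0=u. \tag{10}
$$
We use Theorems 1 and 2 of Schauer et al. (2017), with auxiliary process $\sigma(v)B$. Under Assumptions 2.1 and 5.1, they state that
$$
\frac{\mathrm d\mathbb P^{u,v}}{\mathrm d\mathbb P^\circ}(X)=\frac{\tilde p}{p_T(u,v)}\exp\Big(\int_0^T\Gamma(t,X_t)\,\mathrm dt\Big). \tag{11}
$$
Here $\tilde p$ is the $\mathcal N(u,Ta(v))$ density at $v$, and
$$
\Gamma(t,x)=b(x)^\top H_t(v-x)-\tfrac12\operatorname{tr}\Big[\big(a(x)-a(v)\big)\big(H_t-H_t(v-x)(v-x)^\top H_t\big)\Big].
$$

Algorithm 1 accepts a time-dependent drift if time is added as a coordinate without noise. The work lies in the singularity of (10) at $T$.

**Theorem 5.2.** *Suppose Assumptions 2.1 and 5.1 hold, and let $1/3<\alpha<1/2$. For every $W\in C_0^\alpha$, Algorithm 1 applied to (10) converges on $[0,T)$ to a path $\Lambda^\circ(W)$, which extends continuously by $\Lambda^\circ(W)_T=v$. Moreover:*

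*(a) The map $\Lambda^\circ\colon C_0^\alpha\to C^\alpha$ is non-anticipating and Lipschitz on bounded sets.*

*(b) The function $\Psi(W)=-\int_0^T\Gamma(t,\Lambda^\circ(W)_t)\,\mathrm dt$ is continuously Fréchet differentiable on $C_0^\alpha$, and its derivative is bounded on bounded sets.*

*(c) The bridge law $\mathbb P^{u,v}$ is the image under $\Lambda^\circ$ of the probability measure*
$$
\frac{\tilde p}{p_T(u,v)}\,e^{-\Psi(W)}\,\mathbb Q(\mathrm dW).
$$

*Proof.* We work on a ball $\|W\|_\alpha<R$, and constants may depend on $R$. Split $[0,T)$ into the dyadic blocks $I^{(n)}=[T-2h_n,T-h_n]$, $n\ge1$. Rescaling a dyadic interval of length $\ell$ to $[0,1]$ leaves the algorithm unchanged, except that $\beta$ is multiplied by $\ell$. The rescaled driving path $\widetilde W$ has Hölder seminorm at most $R\ell^\alpha$. When $\widetilde W=0$, the algorithm is Euler's method for an ordinary differential equation.

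*Step 1: the path stays bounded and approaches $v$.* Put $|y|_*^2=y^\top a(v)^{-1}y$. Let $K$ be a large power of two. Define
$$
f_K(x)=\vartheta\big((x-v)/K\big)\,a(x)a(v)^{-1}(v-x),
$$
where $\vartheta$ is smooth, compactly supported and equal to one on $\{|y|_*\le2\}$. Replace the guiding term in (10) by $f_K(x)/(T-t)$. The functions $f_K/K$ are bounded in every $C^r$ norm, uniformly in $K$.

Divide $I^{(n)}$ into $K$ pieces of length $\ell=h_n/K$. On each piece the rescaled drift is $\ell\beta+\lambda(\tau)f_K/K$, where $\lambda(\tau)\in[\frac12,1]$ has uniformly bounded derivatives. Proposition 3.4 applies with constants independent of $n$ and $K$. On each piece, the path therefore moves by at most $C$, and it stays within $C\ell^\alpha$ of the solution without noise.

In the region $\{|x-v|_*\le2K\}$, uniform ellipticity shows that the solution without noise satisfies
$$
\tfrac{\mathrm d}{\mathrm d\tau}|x-v|_*\le C\ell-(c_0/K)|x-v|_*
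$$
for some $c_0>0$. If a piece starts at $x$ with $|x-v|_*\le K$, its endpoint $x'$ thus satisfies
$$
|x'-v|_*\le e^{-c_0/K}|x-v|_*+C\ell^\alpha .
$$
For large $K$ the right side is at most $K-c_0/2+C(T/K)^\alpha\le K$.

Fix such a $K$, with $K\ge|u-v|_*$ and with $K/2$ larger than the movement within a piece. The path then stays in $\{|x-v|_*\le3K/2\}$. By uniform convergence, on every $[0,T']$ with $T'<T$ the scheme eventually agrees with the scheme without cutoff. So $\Lambda^\circ$ is well defined and non-anticipating on $[0,T)$.

Let $(x_n,O_n)$ be the state at the start of $I^{(n)}$, and put $y_n=|x_n-v|_*$. Iterating over the $K$ pieces gives $y_{n+1}\le e^{-c_0}y_n+Ch_n^\alpha$. Hence $y_n\to0$ uniformly on the ball.

*Step 2: the rate of approach.* From now on $K$ is fixed. On the whole block $I^{(n)}$, the rescaled drift is $h_n\beta+f_K/(2-\tau)$. Let $\Phi_n(x,O,\widetilde W)\in C^\alpha([0,1])$ be the resulting path. By Proposition 3.4, its first two derivatives are bounded uniformly in $n$.

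At $\widetilde W=0$, the map $\Phi_n$ does not depend on $O$. We have $f_K(v)=0$, $Df_K(v)=-\mathrm{Id}$ and $\int_0^1(2-\tau)^{-1}\mathrm d\tau=\log2$. Therefore
$$
\Phi_n(v,O,0)=v+O(h_n),\qquad \partial_x\Phi_n(v,O,0)_1=\tfrac12\mathrm{Id}+O(h_n).
$$
Taylor's formula gives $y_{n+1}\le(\frac12+Cy_n+Ch_n)y_n+Ch_n^\alpha$. Since $y_n\to0$ uniformly and $\frac12<2^{-\alpha}$, it follows that $y_n\le Ch_n^\alpha$.

*Step 3: derivatives.* Let $\delta$ denote differentiation with respect to $W$ in a direction of unit norm. The point $(x_n,O_n,\widetilde W)$ is within $Ch_n^\alpha$ of $(v,O_n,0)$. Step 2 and the rule $O_{n+1}=\rho(x_n,O_n;W_{I^{(n)}})$ give
$$
\begin{aligned}
|\delta x_{n+1}|&\le(\tfrac12+Ch_n^\alpha)|\delta x_n|+Ch_n^\alpha\big(|\delta O_n|+1\big),\\
|\delta O_{n+1}|&\le|\delta O_n|+Ch_n^\alpha\big(|\delta x_n|+|\delta O_n|+1\big).
\end{aligned}
$$
Adding the two inequalities shows that $|\delta x_n|+|\delta O_n|$ is bounded. The first then gives $|\delta x_n|\le Ch_n^\alpha$. Consequently $\Phi_n-v$ and $\delta\Phi_n$ both have norm $O(h_n^\alpha)$ in $C^\alpha([0,1])$.

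Undo the scaling and write $X=\Lambda^\circ(W)$. Both $X$ and $\delta X$ have uniformly bounded Hölder seminorm on the blocks, and
$$
|X_t-v|+|\delta X_t|\le C(T-t)^\alpha. \tag{12}
$$
If $s<t$ lie neither in the same block nor in adjacent blocks, then $t-s\ge(T-s)/4$, and (12) bounds the increment. So $X$ and $\delta X$ are bounded in $C^\alpha([0,T])$. This proves (a).

*Step 4: the density.* We have $\Gamma(t,v)=0$. For $|x-v|\le C(T-t)^\alpha$ we also have
$$
|\nabla_x\Gamma(t,x)|\le C\big((T-t)^{-1}+(T-t)^{2\alpha-2}\big).
$$
By (12), both $\Gamma(t,X_t)$ and its derivative in $W$ are bounded by $C((T-t)^{\alpha-1}+(T-t)^{3\alpha-2})$. This is integrable because $\alpha>1/3$. The integrals over $[0,T']$ are smooth in $W$. As $T'\uparrow T$ they converge, with their first derivatives, uniformly on the ball. This proves (b).

For (c), apply Theorem 3.2(b) with the drift cut off as above in space, and after $T'$ in time. Letting $R\to\infty$ and $T'\uparrow T$ shows that $\Lambda^\circ(W)$ solves (10) under $\mathbb Q$. Its law is therefore $\mathbb P^\circ$, and (11) gives the claim. ∎

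**Remark 5.3.** Since $W^N\to W$ in $C_0^\alpha$ almost surely, both the path and the density can be evaluated at the truncated expansion: $\Lambda^\circ(W^N)\to\Lambda^\circ(W)$ and $\Psi(W^N)\to\Psi(W)$ almost surely. By (2), uniformly on Hölder balls,
$$
\sum_{I\text{ of level }n}|\partial_{\xi_I}\Psi|\le C\,2^{-n(1/2-\alpha)} .
$$
A Zig-Zag sampler with unit speeds switches the velocity $\theta$ of a scalar coefficient $\xi$ at rate $(\theta(\xi+\partial_\xi\Psi))^+$. The differences between these rates and the rates for Wiener measure are therefore summable over all coefficients of all levels.

## 6 Examples

**Example 6.1** (Scalar diffusivity)**.** Let $\sigma=s\,\mathrm{Id}$ with $s\in C_b^\infty$ and $d\ge2$. Then $[V_i,V_j]=(\partial_is)V_j-(\partial_js)V_i$. The fields fail to commute wherever $s\nabla s\ne0$, but Assumption 3.1 holds, even if $s$ has zeros. The ingredients of Algorithm 1 are
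$$
\Omega(x,\zeta)=\nabla s\,\zeta^\top-\zeta\,\nabla s^\top,\qquad 
S(x;\zeta,\zeta)=2s(\nabla s\cdot\zeta)\zeta-s|\zeta|^2\nabla s .
$$

**Example 6.2** (Noise in some coordinates only)**.** Suppose that the first $k$ rows of $\sigma$ vanish, and that the remaining rows form a matrix $\sigma_0$ with $\sigma_0\sigma_0^\top$ uniformly positive definite. All brackets have zero first $k$ components, so condition (i) of Corollary 4.3 holds. This covers hypoelliptic models in which the noise reaches the first $k$ coordinates through the drift. The matrix $\sigma_0$ may depend on all coordinates.

**Example 6.3** (A non-involutive model)**.** On $\mathbb R^3$, take $b=0$, $V_1=(\cos x_3,\sin x_3,0)^\top$ and $V_2=(0,0,1)^\top$. The bracket is a unit vector orthogonal to both fields, so $\kappa=2$. By Theorem 4.1, no weak solution is pathwise. Every weak solution satisfies $\operatorname{err}_N(X)\ge(\sqrt{T/8}+o(1))\,h_N^{1/2}$, so the order of the Euler scheme cannot be improved by any choice of weak solution.

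## 7 Extensions

### 7.1 Noisy observations and unbiased estimation

All levels of Algorithm 1 use the same Brownian path and approach the same limit. This has two direct consequences.

**Proposition 7.1.** *Suppose Assumptions 2.1 and 3.1 hold.*

*(a) Let $L\ge0$ be a bounded Lipschitz function of the positions at finitely many dyadic times, with $\mathbb E L(X)>0$. The probability measures proportional to $L(X^N)\,\mathrm d\mathbb Q$ converge to the one proportional to $L(\Lambda(W))\,\mathrm d\mathbb Q$, with total variation error $O(2^{-N})$.*

*(b) For every Lipschitz function $f$, Algorithm 1 yields an unbiased estimator of $\mathbb Ef(X_T)$ with finite variance and a finite expected number of steps.*

*Proof.* By Theorem 3.2(c), $\mathbb E|L(X^N)-L(X)|=O(2^{-N})$, which gives (a). For (b) we follow Rhee and Glynn (2015). Draw $N$ independently of $W$ with probabilities $\pi_N\propto2^{-3N/2}$, and return
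$$
f(X_T^0)+\big(f(X_T^{N+1})-f(X_T^N)\big)/\pi_N .
$$
The mean telescopes to $\mathbb Ef(X_T)$. The variance and the expected number of steps are finite because $\sum_N4^{-N}/\pi_N$ and $\sum_N2^N\pi_N$ converge. ∎

Under the approximate posterior in (a), the coefficients of level $N$ and above remain independent standard normal vectors, so only finitely many coefficients have to be sampled.

### 7.2 Unbounded coefficients

**Proposition 7.2.** *Let $b,\sigma$ and $c_{ij}^k$ be smooth, with $[V_i,V_j]=\sum_kc_{ij}^kV_k$, and suppose that (1) does not explode on $[0,T]$. For $1/3<\alpha<1/2$, Algorithm 1 converges on an open subset of $C_0^\alpha$ of full Wiener measure. The limit is a smooth map from this set into $C^\alpha$, and it is a weak solution on $W$.*

*Proof.* Let $\vartheta$ be smooth, compactly supported and equal to one on the ball of radius $K>|u|$. Then
$$
[\vartheta V_i,\vartheta V_j]=\sum_k\vartheta c_{ij}^k\,(\vartheta V_k)+(\nabla\vartheta\cdot V_i)\,\vartheta V_j-(\nabla\vartheta\cdot V_j)\,\vartheta V_i .
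$$
So Theorem 3.2 applies to $\vartheta b$ and $\vartheta\sigma$, and gives a smooth map $\Lambda_K$. The set $\mathcal U_K=\{\sup_t|\Lambda_K(W)_t|<K\}$ is open. On it, the schemes with and without cutoff agree for all large $N$. By uniqueness in law up to the exit time and non-explosion, $\mathbb Q(\mathcal U_K)\to1$. The limit is smooth and satisfies (1) on each $\mathcal U_K$, hence on their union. ∎

## 8 Conclusions

For smooth, bounded noise vector fields of uniformly constant rank, an adapted rotation of the noise can remove the dependence on the Lévy area exactly when their span is involutive. The rotation is computed along the tree of Faber–Schauder supports, and the obstruction in the non-involutive case is found by integration by parts in the same basis. For uniformly elliptic models, the construction gives bridges a differentiable density with respect to independent Gaussian coefficients.

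We have not proved a mixing rate for any sampler of this density, and we report no numerical experiments. The following questions remain open.

(a) Where the rank of $\sigma$ changes, there is a gap between Assumption 3.1 and the condition $\mathcal K=0$. An example is $V_1=(1,0)^\top$, $V_2=(0,\sin x_1)^\top$.

(b) The construction needs $\alpha>1/3$. We do not know whether involutive noise admits a pathwise solution for smaller exponents, or in the uniform norm as in the commuting case.

(c) Bierkens et al. (2021) estimate each partial derivative by subsampling a time integral, using only a few coefficients. In Theorem 5.2 the integrand depends on the whole past of $W$. A comparably cheap estimator of $\partial_{\xi_I}\Psi$ would give a fully local Zig-Zag sampler for general elliptic bridges.

## A Proof of Lemma 4.2

Let $h=h_N$ and $I=[s,s+h]$. The variable $\eta_I^p\xi_I^q$ is $\mathcal F_{s+h}$-measurable, centred and independent of $\mathcal F_s$. Since $M^\chi$ is a martingale,
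$$
\mathbb E[M_T^\chi\cdot Y_N]=\sum_{I,p,q}\mathbb E\big[\bar Q_I^{pq}\cdot M_I^\chi\ \eta_I^p\xi_I^q\big]. \tag{13}
$$
Itô's formula for $\sigma(X)$ gives, up to a remainder of $L^2$ norm $O(h^{3/2})$,
$$
M_I^\chi=\sigma(X_s)\int_I\chi_tO_t\,\mathrm dW_t+\sum_{i,j}(DV_j\,V_i)(X_s)\int_I(B_t^i-B_s^i)\,\chi_t\,\mathrm dB_t^j . \tag{14}
$$

We replace $\chi$ and $O$ by $\bar\chi_I$ and $\bar O_I$ throughout (14), including inside $B$. Put
$$
\epsilon_I^2=\int_I\big(\|O_t-\bar O_I\|_{L^4}^2+\|\chi_t-\bar\chi_I\|_{L^4}^2\big)\,\mathrm dt .
$$
By bounded convergence, $\sum_I\epsilon_I^2\to0$.

By the Itô isometry and Hölder's inequality, the replacement changes the iterated integrals by at most $C\sqrt h\,\epsilon_I$ in $L^2$. By the Burkholder–Davis–Gundy inequality, it changes the single integral by at most $C\epsilon_I$ in $L^4$. The projection supplies the missing factor $\sqrt h$ for this term. Since $\sigma(X_t)^\top Q_t^{pq}=0$,
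$$
\big\|\sigma(X_s)^\top\bar Q_I^{pq}\big\|_{L^4}
\le\frac Ch\int_{s-h}^s\|\sigma(X_s)-\sigma(X_t)\|_{L^4}\,\mathrm dt\le C\sqrt h
$$
for $s>0$, while the left side vanishes for $s=0$. The total change in (13), including the remainder in (14), is therefore at most
$$
C\sum_I\big(\sqrt h\,\epsilon_I+h^{3/2}\big)\le C\Big(\sum_I\epsilon_I^2\Big)^{1/2}+C\sqrt h\ \longrightarrow\ 0 .
$$

After the replacement, the first term of (14) is linear in $W_I$ with an $\mathcal F_s$-measurable coefficient. It is odd in the increments inside $I$, so it contributes nothing to (13).

For the second term, write $\eta_I^p\xi_I^q$ as a sum of two iterated Itô integrals. There is no bracket term because $\int_I\phi_I'=0$. Moreover,
$$
\int_I(t-s)\phi_I'(t)\,\mathrm dt=-\tfrac14h^{3/2},\qquad 
\int_I(s+h-t)\phi_I'(t)\,\mathrm dt=\tfrac14h^{3/2}.
$$
The Itô isometry thus gives
$$
\mathbb E\Big[\eta_I^p\xi_I^q\int_I(W_t^k-W_s^k)\,\mathrm dW_t^l\Big]=\tfrac h4\big(\delta_{kq}\delta_{lp}-\delta_{kp}\delta_{lq}\big).
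$$
Only the antisymmetric part of $DV_j\,V_i$ survives. Hence (13) equals
$$
\tfrac14\sum_Ih\ \mathbb E\Big[\bar\chi_I\sum_{p,q}\bar Q_I^{pq}\cdot\sum_{i,j}(\bar O_I)_{iq}(\bar O_I)_{jp}\,[V_i,V_j](X_s)\Big]+o(1).
$$
By bounded convergence, and because $\Pi$ is an orthogonal projection, this tends to
$$
\tfrac14\,\mathbb E\int_0^T\chi_t\sum_{p,q}|Q_t^{pq}|^2\,\mathrm dt=\tfrac14\,\mathbb E\int_0^T\chi_t\,\kappa(X_t)\,\mathrm dt .\qquad∎
$$
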